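\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\VaR}{\text{V@R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Aiid}{A_n^{\mathrm{iid}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The distortion principle for portfolios of independent claims: worst cases, bounds and the limiting ambiguity premium}
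\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single loss and a nondecreasing distortion density $h$, the largest distortion premium over a Wasserstein ball of order $p$ and radius $\epsilon$ exceeds the baseline premium by $\epsilon\|h\|_q$, where $1/p+1/q=1$ (Escobar and Pflug). We extend this theorem to sums of $n$ independent claims with ambiguous distributions, for which the set of joint laws is not convex. Let $1<p<\infty$ and $h\in\cL^q$. For nondecreasing $h$, worst cases exist and solve a fixed point equation, and for $p\ge2$ the best bound on the ambiguity premium that is valid for all baselines is $\epsilon n^{1/p}(n-1+\|h\|_q^q)^{1/q}$. If moreover $h$, the claim densities and the claim means are bounded, the worst case is unique for large $n$. For identically distributed claims with finite positive variance, the ambiguity premium is $n\epsilon+\epsilon\kappa^2/(2p-2)+o(1)$, where $\kappa$ is the premium of a standard normal loss. This expansion does not need monotonicity of $h$, and for nonlattice claims it also holds for the value-at-risk. We also find the constant term for regularly varying tails with exponent in $(1,2)$.
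\end{abstract}

\section{Introduction}\label{sec:intro}

An insurer pools many independent claims, so that their fluctuations offset each other. An error in the assumed claim distribution is not offset in this way, because it is repeated in every contract. We study how much has to be added to the premium of the pool in order to cover such errors.

\medskip\noindent{\bf The distortion principle.}
Let $H$ be a probability measure on $(0,1)$, the \emph{distortion distribution}. A loss $W$ with left-continuous quantile function $F_W^{-1}$ is charged the premium (Denneberg 1990~\cite{denneberg})
\[
\pi_H(W)=\int_0^1F_W^{-1}(v)\,dH(v).
\]
If $H$ has a density $h$, the \emph{distortion density}, we write $\pi_h$. Concave distortions correspond to nondecreasing $h$; we assume this only where it is stated. The $\AVaR_\alpha$ has density $\one_{(\alpha,1)}/(1-\alpha)$, and the $\VaR_\alpha$ is given by the point mass at $\alpha$.

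\medskip\noindent{\bf Ambiguity for a single loss.}
The Wasserstein distance of order $p$ is $WD_p(F,G)=\|F^{-1}-G^{-1}\|_p$. For nondecreasing $h$ and $F$ with finite $p$-th moment, Escobar and Pflug 2020~\cite{escobar} proved\footnote{For $p>1$ the statement in the arXiv version of \cite{escobar} reads $\|h\|_q^q$. The proof given there yields $\|h\|_q$.}
\begin{equation}\label{EP}
\sup\{\pi_h(G):WD_p(F,G)\le\epsilon\}=\pi_h(F)+\epsilon\|h\|_q,\qquad h\in\cL^q.
\end{equation}
For $p>1$ the worst case has quantile function $F^{-1}+\epsilon(h/\|h\|_q)^{q-1}$. The last term in (\ref{EP}) is the \emph{ambiguity premium}. Related formulas are due to Wozabal 2014~\cite{wozabal} and Liu et al.\ 2022~\cite{lmww}. Bernard et al.\ 2024~\cite{bpv} added moment constraints. Distortions that are not concave were treated by Liu, Wang and Wang 2026~\cite{lww}, and for Bregman--Wasserstein balls by Liu, Vanduffel and Bernard 2026~\cite{lvb}.

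\medskip\noindent{\bf Ambiguity for a portfolio.}
These results reach a sum of $n$ claims through a Wasserstein ball around the joint law, which projects onto a ball around the law of the sum (see \cite[Section 2.1]{lww}). With radius $\epsilon$ per claim, (\ref{EP}) then gives the ambiguity premium $n\epsilon\|h\|_q$. In the corresponding worst case the claims are in general dependent. Perturbations of the dependence are studied in their own right by De Vecchi et al.\ 2026~\cite{dnv}.

If independence is trusted, the ambiguity set should contain only product laws. Such a set is not convex, and the usual duality does not apply. Chaouach et al.\ 2023~\cite{cob} obtain duality for expectations of additively or multiplicatively separable losses. Kharitenko et al.\ 2025~\cite{kharitenko} construct, for i.i.d.\ components, a sequence of convex relaxations and prove that it converges to the worst case expectation when the loss is concave. The stop-loss function of a sum, which underlies the $\AVaR$, is neither separable nor concave. We know of no earlier counterpart of (\ref{EP}) for product laws.

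\medskip\noindent{\bf Results.}
Let $A_n$ be the ambiguity premium of $n$ independent claims (Definition~\ref{def}), and let $1<p<\infty$ and $h\in\cL^q$.
\begin{itemize}
\item For nondecreasing $h$ we give a formula for $A_n$ and an equation for the worst cases, which for $n=1$ reduce to (\ref{EP}) and its maximizer (Proposition~\ref{exact}).
\item The difference $A_n-n\epsilon$ is bounded uniformly in $n$ and in the baseline. For nondecreasing $h$ and $p\ge2$, the largest value of $A_n$ over all baselines is $\epsilon n^{1/p}(n-1+\|h\|_q^q)^{1/q}$. This formula fails in general for each $p<2$ (Theorem~\ref{bounds}).
\item If $h$ is nondecreasing and bounded, the claim densities and means are bounded and $n$ is large, the worst case is unique and is the limit of a geometrically convergent iteration (Theorem~\ref{unique}).
\item Without monotonicity of $h$, a closed formula of the type (\ref{EP}) holds up to an error that is controlled by the concentration function of the total claim (Theorem~\ref{closed}).
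\item For identically distributed claims with finite positive variance,
\[
A_n=n\epsilon+\frac{\epsilon}{2(p-1)}\Big(\int_0^1\Phi^{-1}(v)\,dH(v)\Big)^2+o(1).
\]
For nonlattice claims $H$ may also have a singular part with compact support in $(0,1)$, which covers the $\VaR$. For regularly varying tails with exponent in $(1,2)$, the constant term is an explicit integral (Theorem~\ref{limit}).
\end{itemize}

Throughout, $1\le p<\infty$ and $q$ are conjugate exponents and $\epsilon>0$. We write $\|\cdot\|_p$ for the $\cL^p$-norm of a random variable or of a function on $(0,1)$. For a tuple $\bd=(d_1,\dots,d_n)$ of such functions, $\|\bd\|_p^p=\frac1n\sum_i\|d_i\|_p^p$. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C,c>0$ may change from line to line and never depend on $n$.

\section{The robust premium of a portfolio}\label{sec:model}

In this section we state the problem and describe its solutions for concave distortions. The baseline $\bF=(F_1,\dots,F_n)$ consists of distributions on $[0,\infty)$ with finite means $\mu_i$. Let $U_1,\dots,U_n,V$ be independent and uniform on $(0,1)$. The total claim under a model $\bG=(G_1,\dots,G_n)$ is $S_\bG=\sum_iG_i^{-1}(U_i)$. We put $S=S_\bF$ and always assume $\pi_H(S)<\infty$.

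\begin{definition}[Ambiguity premium of independent claims]\label{def}
The ambiguity premium is
\[
A_n=\sup\Big\{\pi_H(S_\bG)-\pi_H(S):\ \frac1n\sum_{i=1}^nWD_p^p(F_i,G_i)\le\epsilon^p\Big\},
\]
and a maximizer is called a worst case. If all $F_i$ equal $F$, then $\Aiid$ denotes the supremum restricted to $G_1=\dots=G_n=G$, that is, over all $G$ with $WD_p(F,G)\le\epsilon$.
\end{definition}

Call a tuple $\bd$ \emph{admissible} if $\|\bd\|_p\le\epsilon$, and put
\[
T_\bd=\sum_id_i(U_i),\qquad \bar T_\bd=T_\bd-\E T_\bd,\qquad
\Delta(\bd)=\pi_H(S+T_\bd)-\pi_H(S).
\]
For admissible $\bd$ the laws of $F_i^{-1}(U_i)+d_i(U_i)$ satisfy the constraint in Definition~\ref{def}. Conversely, every feasible $\bG$ arises from $d_i=G_i^{-1}-F_i^{-1}$. Thus $A_n$ is the supremum of $\Delta$ over admissible tuples, and $\Aiid$ is the supremum over those with equal components. The choice $d_i\equiv\epsilon$ shows that both are at least $n\epsilon$.

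We use two standard facts. First, by optimality of the quantile coupling,
\begin{equation}\label{lip}
\|F_{W+T}^{-1}-F_W^{-1}\|_p\le\|T\|_p .
\end{equation}
Second, if $W$ is a function of $U_1,\dots,U_n$, its \emph{rank} $R_W=(1-V)F_W(W-)+VF_W(W)$ is uniform and $W=F_W^{-1}(R_W)$ a.s.\ (R\"uschendorf 2009~\cite{ruschendorf}). For nondecreasing $h$ the dual representation (Pflug 2006~\cite{pflug}) gives
\begin{equation}\label{dual}
\pi_h(W)=\E\big(W\,h(R_W)\big)\ge\E(WZ)\qquad\text{for every }Z\sim h(V).
\end{equation}

For an integrable $Z$ let $\bk^Z$ be the tuple $k_i^Z(u)=\E(Z\mid U_i=u)$, as in the projection method of H\'ajek 1968~\cite{hajek}. Let $p>1$ and $0\le Z\in\cL^q$ with $\E Z=1$. By H\"older's inequality, every admissible $\bd$ satisfies
\begin{equation}\label{holder}
\E(ZT_\bd)=\sum_i\int_0^1k_i^Zd_i\le n\epsilon\|\bk^Z\|_q .
\end{equation}
Equality holds if and only if $\bd=\Gamma(\bk^Z)$, where $\Gamma(\bk)_i=\epsilon\,(k_i/\|\bk\|_q)^{q-1}$.

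\begin{definition}[Marginal distortion densities]
For a model $\bG$ we set $\bh^\bG=\bk^Z$ with $Z=h(R_{S_\bG})$.
\end{definition}

Each $h_i^\bG$ is a density on $(0,1)$. If $h$ is nondecreasing, so is $h_i^\bG$, because $R_{S_\bG}$ is nondecreasing in $U_i$. If all $G_i$ are equal, so are all $h_i^\bG$.

\begin{proposition}[Value and worst cases for concave distortions]\label{exact}
Let $h$ be nondecreasing.
\begin{itemize}
\item[(i)] If $p=1$, then $A_n=n\epsilon\|h\|_\infty$. If $p>1$ and $h\notin\cL^q$, then $A_n=\infty$.
\item[(ii)] If $p>1$ and $h\in\cL^q$, a worst case exists, and every worst case $\bG$ satisfies
\begin{equation}\label{FP}
G_i^{-1}=F_i^{-1}+\epsilon\Big(\frac{h_i^\bG}{\|\bh^\bG\|_q}\Big)^{q-1}\quad\text{a.e.},\qquad i=1,\dots,n.
\end{equation}
Moreover,
\begin{equation}\label{VF}
\pi_h(S)+A_n=\max_{Z\sim h(V)}\big\{\E(SZ)+n\epsilon\|\bk^Z\|_q\big\}.
\end{equation}
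\end{itemize}
Part (i), the existence of a worst case and (\ref{FP}) also hold for $\Aiid$.
\end{proposition}

\begin{proof}
(i) For $p=1$ the upper bound follows from (\ref{lip}). For $0<\eta<1/n$ take $d_i=(\epsilon/\eta)\one_{(1-\eta,1)}$. Then $T_\bd$ has mean $n\epsilon$ and vanishes outside an event $N$ of probability at most $n\eta$. Apply to the atomless variable $R_S+\one_N$ its own distribution function. This gives a uniform variable $R_\eta$ with $R_\eta\ge1-n\eta$ on $N$ and $|R_\eta-R_S|\le n\eta$ off $N$. By (\ref{dual}),
\[
\pi_h(S+T_\bd)\ge\E\big(S\,h(R_\eta)\big)+n\epsilon\,h(1-n\eta).
\]
As $\eta\to0$ we have $h(R_\eta)\to h(R_S)$ in probability, and Fatou's lemma gives $A_n\ge n\epsilon\|h\|_\infty$.

For $p>1$ let $g=\min(h,l)$ and $d_i=\epsilon(g/\|g\|_q)^{q-1}$. Then $\pi_h(S+T_\bd)\ge\pi_h(d_1(U_1))\ge\epsilon\|g\|_q$. This tends to infinity with $l$ if $h\notin\cL^q$.

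(ii) Let $\bG^j$ be a maximizing sequence. Its quantile functions are monotone and bounded in $\cL^1$, so by Helly's theorem a subsequence converges a.e. The limit $\bG$ is feasible by Fatou's lemma, and $S_{\bG^j}\to S_\bG$ a.s. The functions $F_{S_{\bG^j}}^{-1}-F_S^{-1}$ therefore converge a.e., and by (\ref{lip}) they are bounded in $\cL^p$. Hence they converge weakly in $\cL^p$, and $\bG$ is a worst case.

Now let $\bG$ be any worst case, $d_i^*=G_i^{-1}-F_i^{-1}$ and $Z^*=h(R_{S_\bG})$. For all admissible $\bd$ and all $Z\sim h(V)$,
\[
\E\big(Z(S+T_\bd)\big)\le\pi_h(S+T_\bd)\le\pi_h(S_\bG)=\E\big(Z^*(S+T_{\bd^*})\big).
\]
Taking $Z=Z^*$, we see that $\bd^*$ gives equality in (\ref{holder}), which is (\ref{FP}). Maximizing over both $\bd$ and $Z$ gives (\ref{VF}).

In the i.i.d.\ problem the tuples used in (i) and the tuple $\Gamma(\bk^{Z^*})$ have equal components, so the same proofs apply.
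\end{proof}

\begin{remark}
For $n=1$ the choice $Z=h(U_1)$ maximizes both terms in (\ref{VF}), and we recover (\ref{EP}) with its worst case. For $n\ge2$ the two terms in general have different maximizers, and the ambiguity premium depends on the baseline.
\end{remark}

\section{Bounds for the ambiguity premium}\label{sec:bounds}

From now on $p>1$. Dividing all claims by $\epsilon$, we may take $\epsilon=1$ in the proofs whenever this is convenient. We first show that an admissible perturbation can fluctuate only by giving up part of its mean. Put
\[
B_p(x)=\frac{|1+x|^p-1-px}{p}\ge0 .
\]
The convex conjugate of $B_p$ is $B_q$.

\begin{lemma}[Fluctuations of a perturbation]\label{fluct}
If $e_i\in\cL^p$ and $b=\sum_i\int_0^1B_p(e_i)$, then $\|\bar T_\be\|_p\le C_p(b^{1/2}+b^{1/p})$. In particular, let $\epsilon=1$, let $\bd$ be admissible and let $m=n-\E T_\bd$ be its \emph{deficit}. Then
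\begin{equation}\label{deficit}
\sum_i\int_0^1B_p(d_i-1)\le m,\qquad\|\bar T_\bd\|_p\le C_p(m^{1/2}+m^{1/p}).
\end{equation}
\end{lemma}

\begin{proof}
We have $B_p(x)\ge c_px^2$ for $|x|\le1$ and $B_p(x)\ge c_p|x|^p$ for $|x|>1$. For $p\ge2$ it follows that $x^2+|x|^p\le C_pB_p(x)$. The claim is then a consequence of the inequality of Rosenthal 1970~\cite{rosenthal} for independent centred variables,
\[
\E\Big|\sum Y_i\Big|^p\le C_p\Big(\big(\textstyle\sum\E Y_i^2\big)^{p/2}+\sum\E|Y_i|^p\Big).
\]
For $p<2$ split $e_i$ into $e_i\one_{|e_i|\le1}$ and $e_i\one_{|e_i|>1}$. The centred sum of the first parts has $\cL^2$-norm at most $C_pb^{1/2}$. That of the second parts has $\cL^p$-norm at most $C_pb^{1/p}$, by the inequality $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ of von Bahr and Esseen 1965~\cite{vbe}. Finally, $\sum_i\int B_p(d_i-1)=\frac np(\|\bd\|_p^p-1)+m\le m$.
\end{proof}

For $\epsilon=1$ and $h\in\cL^q$, translation equivariance, (\ref{lip}) and (\ref{deficit}) give
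\begin{equation}\label{apriori}
\Delta(\bd)=n-m+\pi_h(S+\bar T_\bd)-\pi_h(S)\le n-m+C_p\|h\|_q(m^{1/2}+m^{1/p}).
\end{equation}

\begin{theorem}[Bounds for all baselines]\label{bounds}
Let $p>1$ and $h\in\cL^q$.
\begin{itemize}
\item[(i)] $n\epsilon\le A_n\le n\epsilon+C_p\,\epsilon\,\|h\|_q^{\max(2,q)}$, where $C_p$ depends only on $p$.
\item[(ii)] If $p\ge2$ and $h$ is nondecreasing, then
\begin{equation}\label{sharp}
A_n\le\epsilon\,n^{1/p}\big(n-1+\|h\|_q^q\big)^{1/q},
\end{equation}
with equality whenever $F_2,\dots,F_n$ are point masses.
\item[(iii)] For every $1<p<2$ and $n\ge2$, inequality (\ref{sharp}) fails for some baseline and some bounded nondecreasing $h$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Maximize the right side of (\ref{apriori}) over $m\ge0$ and use $\|h\|_q\ge1$.

(ii) Since $\E(SZ)\le\pi_h(S)$ in (\ref{VF}), it suffices to show that for $Z\ge0$ with $\E Z=1$
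\begin{equation}\label{super}
\sum_i\big(\|k_i^Z\|_q^q-1\big)\le\|Z\|_q^q-1 .
\end{equation}
This is a standard consequence of the fact that $\Ent(k)=\int k^q-(\int k)^q$ is convex on the non-negative functions in $\cL^q$ when $1<q\le2$ (Lata{\l}a and Oleszkiewicz 2000~\cite{lo}). Indeed, let $Z_i=\E(Z\mid U_1,\dots,U_i)$ and $Z_0=1$. By Jensen's inequality,
\[
\E Z_i^q-\E Z_{i-1}^q=\E\,\Ent\big(Z_i(U_1,\dots,U_{i-1},\cdot)\big)\ge\Ent(k_i^Z)=\|k_i^Z\|_q^q-1 .
\]
Summing over $i$ proves (\ref{super}). If $F_2,\dots,F_n$ are point masses, then $Z=h(U_1)$ satisfies $\E(SZ)=\pi_h(S)$ and $\bk^Z=(h,1,\dots,1)$. This gives equality in (\ref{sharp}).

(iii) Now $q>2$. Let $a=a(U_1)$ take the values $1/2$ and $3/2$ with equal probability, and let $s=s(U_2)$ be a symmetric random sign. By Jensen's inequality $w=\E a^{2-q}>1$. For small $\delta>0$ the variable $Z=a+\delta s\,a^{2-q}/w$ is positive and has $\bk^Z=(a,1+\delta s,1,\dots,1)$. Taylor's formula gives
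\[
\sum_i\big(\|k_i^Z\|_q^q-1\big)-\big(\|Z\|_q^q-1\big)=\frac{q(q-1)}2\Big(1-\frac1w\Big)\delta^2+o(\delta^2),
\]
which is positive for small $\delta$. Let $h$ be the quantile function of $Z$, let all $F_i$ be the point mass at $0$, and apply (\ref{VF}).
\end{proof}

\section{Uniqueness and computation of the worst case}\label{sec:unique}

So far (\ref{FP}) is only a necessary condition. In this section we show that it determines the worst case when the total claim is spread out on the scale $\epsilon$.

\begin{theorem}[Characterization of the worst case]\label{unique}
Let $p>1$ and $n\ge2$, let $h$ be nondecreasing and bounded, and let each $F_i$ have a density bounded by $M$. There are constants $C_0,C_1$, depending only on $p$ and $\|h\|_\infty$, with the following property. Suppose that
\[
\theta:=C_0M\epsilon/\sqrt n<1\qquad\text{and, if }p>2,\qquad C_0M\max_i\mu_i\le\sqrt n .
\]
\begin{itemize}
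\item[(i)] Equation (\ref{FP}) has exactly one solution $\bG^*$, and it is the only worst case. If all $F_i$ are equal, then so are all $G_i^*$, and $A_n=\Aiid$.
\item[(ii)] Let $\bG^0=\bF$, and obtain $\bG^{j+1}$ by inserting $\bG^j$ into the right side of (\ref{FP}). Then
\[
\Big(\frac1n\sum_iWD_2^2(G_i^j,G_i^*)\Big)^{1/2}\le\epsilon\,\|h\|_\infty^{q-1}\,\theta^j .
\]
\item[(iii)] $0\le A_n-n\epsilon\|\bh^\bF\|_q\le C_1M\epsilon^2/\sqrt n$.
\end{itemize}
For $p=2$ one can take $C_0=5\|h\|_\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the set of admissible tuples of nondecreasing functions with values in $[0,\epsilon\|h\|_\infty^{q-1}]$. It is convex and complete for $\|\cdot\|_2$. For $\bd\in\mathcal D$ put $Z_\bd=h(R_{S+T_\bd})$ and $\bh^\bd=\bk^{Z_\bd}$. Since $\|\bh^\bd\|_q\ge1$, the map $\Psi(\bd)=\Gamma(\bh^\bd)$ sends $\mathcal D$ into itself. Its fixed points correspond exactly to the solutions of (\ref{FP}). We show that $\Psi$ is a contraction. Put $\rho=5M/\sqrt n$.

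\emph{Step 1: a smoothing inequality.} A distribution has a density bounded by $M$ if and only if its quantile function increases by at least $(v-u)/M$ on every interval $[u,v]$. So this bound also holds for $Y_i=F_i^{-1}(U_i)+d_i(U_i)$ when $\bd\in\mathcal D$. A sum of $l$ independent variables with densities bounded by $M$ has a density bounded by $M\sqrt{2/l}$ (Bobkov and Chistyakov 2014~\cite{bc}). This is less than $\rho/2$ if $l\ge n/3$.

Split the indices into two sets with at least $n/3$ elements each. For a tuple $\be$ in $\cL^2$, split $\bar T_\be=T'+T''$ accordingly into two centred sums. We have $\bar T_\be^2\le2T'^2+2T''^2$, and each of $T',T''$ is independent of the claims in the other set. Integrating first over those claims, we get for every $f\ge0$
\begin{equation}\label{smooth}
\E\big(\bar T_\be^2\,f(S+T_\bd)\big)\le\rho\,\|\bar T_\be\|_2^2\int_{\mathbb R}f .
\end{equation}

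\emph{Step 2: the dual variable is Lipschitz.} We claim that for $\bd,\bd'\in\mathcal D$
\begin{equation}\label{Zlip}
\big|\E\big((Z_{\bd'}-Z_\bd)\bar T_\be\big)\big|\le\rho\,\|h\|_\infty\,\|\bar T_{\bd'-\bd}\|_2\,\|\bar T_\be\|_2 .
\end{equation}
The computation is a smoothed form of the quantile sensitivity calculus of Gourieroux et al.\ 2000~\cite{gls}. Put $T=\bar T_{\bd'-\bd}$, which is bounded, and $W_t=S+T_\bd+tT$ for $0\le t\le1$. As $\mathcal D$ is convex and additive constants do not matter, (\ref{smooth}) holds with $W_t$ in place of $S+T_\bd$. Fix $\alpha\in(0,1)$ and $\chi=\Phi(\cdot/\delta)$ with $\delta>0$, and define $c_t$ by $\E\chi(W_t-c_t)=1-\alpha$. With $N_t=\chi'(W_t-c_t)>0$, the implicit function theorem gives $\dot c_t=\E(TN_t)/\E N_t$. Hence $\E((T-\dot c_t)^2N_t)\le\E(T^2N_t)$. By the Cauchy--Schwarz inequality and (\ref{smooth}),
\[
\Big|\frac d{dt}\E\big(\bar T_\be\,\chi(W_t-c_t)\big)\Big|=\big|\E\big(\bar T_\be(T-\dot c_t)N_t\big)\big|\le\rho\,\|T\|_2\|\bar T_\be\|_2 .
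\]
Integrate over $t$, and let $\delta\to0$ along a sequence on which the bounded quantities $c_0$ and $c_1$ converge. Since $W_0$ and $W_1$ have no atoms, $\chi(W_t-c_t)\to\one_{\{R_{W_t}>\alpha\}}$ a.s.\ for $t=0,1$. This proves (\ref{Zlip}) with $\one_{(\alpha,1)}$ in place of $h$. The general case follows from $h=h(0+)+\int_{(0,1)}\one_{(\alpha,1)}\,dh(\alpha)$ a.e.

The components of $\be=\bh^{\bd'}-\bh^\bd$ are centred, and for this choice the left side of (\ref{Zlip}) is $n\|\be\|_2^2$. Therefore
\begin{equation}\label{hlip}
\|\bh^{\bd'}-\bh^\bd\|_2\le\rho\,\|h\|_\infty\|\bd'-\bd\|_2 .
\end{equation}

\emph{Step 3: contraction.} Let $I=[0,\|h\|_\infty]$ if $p\le2$ and $I=[\frac12,\|h\|_\infty]$ if $p>2$. We check that all $h_i^\bd$ take values in $I$; only the lower bound for $p>2$ needs proof. We have $h_i^\bd(U_i)=w_i(Y_i)$, where
\[
w_i(y)=\E\,\psi\Big(y+\sum_{j\ne i}Y_j\Big),\qquad\psi=h\circ F_{S+T_\bd}.
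\]
The function $\psi$ is nondecreasing with values in $[0,\|h\|_\infty]$, and the sum has a density bounded by $\rho$. So $w_i$ is nondecreasing with Lipschitz constant at most $\rho\|h\|_\infty$. Since $Y_i\ge0$,
\[
1=\E w_i(Y_i)\le w_i(0)+\rho\|h\|_\infty\big(\mu_i+\epsilon\|h\|_\infty^{q-1}\big).
\]
If $C_0\ge20\|h\|_\infty^q$, our assumptions give $h_i^\bd\ge w_i(0)\ge\frac12$.

On $I$ the functions $x^{q-1}$ and $x^q$ are bounded and Lipschitz. Also $\Gamma(\bk)=\epsilon\,\bk^{q-1}(\|\bk\|_q^q)^{-1/p}$, and $\|\bk\|_q^q\ge1$ for tuples of densities. On tuples of densities with values in $I$, the map $\Gamma$ is thus Lipschitz for $\|\cdot\|_2$ with a constant $C\epsilon$, where $C$ depends only on $p$ and $\|h\|_\infty$. For $p=2$ one can take $C=1$, since $\Gamma/\epsilon$ is then the projection onto the unit ball. By (\ref{hlip}), $\Psi$ is a $\theta$-contraction if $C_0\ge5C\|h\|_\infty$.

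Banach's fixed point theorem and Proposition~\ref{exact} now give uniqueness and (ii). If all $F_i$ are equal, the iteration preserves equality of the components, which completes (i).

\emph{Step 4: the value.} The lower bound in (iii) is (\ref{VF}) with $Z=Z_{\mathbf 0}$. Let $\bd^*$ be the fixed point. By (\ref{dual}), (\ref{holder}) and (\ref{Zlip}),
\begin{align*}
A_n\le\E(Z_{\bd^*}T_{\bd^*})&=\E(Z_{\mathbf 0}T_{\bd^*})+\E\big((Z_{\bd^*}-Z_{\mathbf 0})\bar T_{\bd^*}\big)\\
&\le n\epsilon\|\bh^\bF\|_q+\rho\|h\|_\infty\|\bar T_{\bd^*}\|_2^2 .
\end{align*}
Finally $\|\bar T_{\bd^*}\|_2^2\le C\epsilon^2\sum_i\Var h_i^{\bd^*}(U_i)\le C\epsilon^2\|h\|_\infty^2$, by the Lipschitz property of $x^{q-1}$ on $I$ and Bessel's inequality.
\end{proof}

\begin{remark}
Some bound on $M\epsilon$ is needed in (i). Take $p=2$, $n\ge2$ and the $\AVaR_\alpha$ with $0<\alpha<1$. First let all $F_i$ be the point mass at $0$, so that $A_n$ equals the bound (\ref{sharp}). By Proposition~\ref{exact}, $\Aiid=n\epsilon\|k\|_2$, where $k=k_1^Z=\dots=k_n^Z$ for a variable $Z\sim h(V)$ with exactly two values. If $\Aiid=A_n$, then Bessel's inequality (\ref{super}) is an equality, so $Z-1=\sum_i(k(U_i)-1)$. Such a sum is constant or has at least three points in its support. Hence $\Aiid<A_n$. Replacing the point mass by the uniform distribution on $[0,1/M]$ changes each of the two values by at most $n/M$. For large $M$, therefore, no worst case has equal components, and permuting a worst case gives a different one.
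\end{remark}

\section{A closed formula for diversified portfolios}\label{sec:closed}

Theorem~\ref{unique}(iii) says that (\ref{EP}) remains almost true per claim if $h$ is replaced by the marginal distortion densities of the baseline. We now prove this without monotonicity or boundedness of $h$ and without densities for the claims. Put
\[
Q=\sup_xP(x\le S\le x+\epsilon),\qquad
\omega_h(\delta)=\inf\big\{\|h-g\|_q+\delta\Lip(g):\ g\text{ Lipschitz on }[0,1]\big\}.
\]
Lipschitz functions are dense in $\cL^q$, so $\omega_h(\delta)\to0$ as $\delta\to0$ for every $h\in\cL^q$.

\begin{theorem}[Closed formula with a uniform error bound]\label{closed}
Let $p>1$ and $h\in\cL^q$. There is a constant $C$, depending only on $p$ and $\|h\|_q$, such that for all $n$, $\epsilon$ and $\bF$
\begin{equation}\label{closedeq}
\big|A_n-n\epsilon\|\bh^\bF\|_q\big|\le C\,\epsilon\;\omega_h\big(Q^{(p-1)/(p+1)}\big).
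\end{equation}
The same bound holds with $A_n$ replaced by the gain $\Delta(\hat\bd)$ of the explicit perturbation $\hat\bd=\Gamma(\bh^\bF)$ and, if all $F_i$ are equal, by $\Aiid$.
\end{theorem}

\begin{proof}
Let $\epsilon=1$ and $\Lambda(\bd)=\E(h(R_S)T_\bd)=n-m+\E(h(R_S)\bar T_\bd)$. By (\ref{holder}), the maximum of $\Lambda$ over admissible tuples is $\Lambda(\hat\bd)=n\|\bh^\bF\|_q\ge n$. Both $\Delta$ and $\Lambda$ obey the upper bound in (\ref{apriori}). So the deficit is bounded on the set
\[
\mathcal A=\{\bd\text{ admissible}:\ \Delta(\bd)\ge n\text{ or }\Lambda(\bd)\ge n\},
\]
and there $\|\bar T_\bd\|_p\le K$, with $K$ depending only on $p$ and $\|h\|_q$. Both suprema may be taken over $\mathcal A$, and $\hat\bd\in\mathcal A$. For equal $F_i$ we have $\Delta(\hat\bd)\le\Aiid\le A_n$. It therefore suffices to bound $|\Delta-\Lambda|$ on $\mathcal A$.

Fix $\bd\in\mathcal A$ and put $T=\bar T_\bd$. Then $\Delta(\bd)-\Lambda(\bd)=\mathcal R(h)$ for the linear functional
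\[
\mathcal R(g)=\int_0^1\big(F_{S+T}^{-1}-F_S^{-1}\big)\,g-\E\big(g(R_S)\,T\big).
\]
By (\ref{lip}), $|\mathcal R(g)|\le2K\|g\|_q$. The functional vanishes on constants, so by (\ref{dual}) it is non-negative for every bounded nondecreasing $g$. Let $\iota(v)=v$. For Lipschitz $g$ both functions $\Lip(g)\,\iota\pm g$ are nondecreasing. Hence
\begin{equation}\label{Rbound}
|\mathcal R(h)|\le2K\|h-g\|_q+\Lip(g)\,\mathcal R(\iota).
\end{equation}

Let $(S',T')$ be an independent copy of $(S,T)$, and put $X=S-S'$ and $Y=T-T'$. We use $\E(R_ST)=\frac14\E(Y\sgn X)$ and the identity $\int_0^1vF_W^{-1}(v)\,dv=\frac12\E W+\frac14\E|W-W'|$, in which $W'$ is an independent copy of $W$. They give
\[
\mathcal R(\iota)=\tfrac14\,\E\big(|X+Y|-|X|-Y\sgn X\big)\le\tfrac12\,\E\big(|Y|\one_{\{|X|\le|Y|\}}\big).
\]
For $t\ge1$ we have $P(|X|\le t)\le3tQ$. Distinguishing $|Y|\le t$ from $|Y|>t$, we get $2\mathcal R(\iota)\le3t^2Q+(2K)^pt^{1-p}$. Choose $t=Q^{-1/(p+1)}$, insert the result into (\ref{Rbound}) and minimize over $g$.
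\end{proof}

\begin{remark}
The term $n\epsilon\|\bh^\bF\|_q$ has the form of the first order term in the small radius expansions of Bartl et al.\ 2021~\cite{bdow}; see Sauldubois 2026~\cite{sauldubois} for higher orders. In Theorem~\ref{closed} the radius need not be small. If all $F_i$ equal a fixed nondegenerate $F$ and $\epsilon$ is fixed, then $Q=O(n^{-1/2})$ by the Kolmogorov--Rogozin inequality (Petrov 1975~\cite[Chapter III]{petrov}). The error in (\ref{closedeq}) then tends to zero, although the total claim is perturbed by an amount of order $n$.
\end{remark}

\section{The ambiguity premium of large portfolios}\label{sec:limit}

In this section all $F_i$ equal a fixed $F$ with mean $\mu$, the radius is fixed and $n\to\infty$. For finite variance, the central limit theorem determines the baseline premium only up to $o(\sqrt n)$. The ambiguity premium can nevertheless be found up to $o(1)$. We call $F$ \emph{nonlattice} if its characteristic function has modulus less than one at all $t\ne0$.

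\begin{theorem}[The limiting ambiguity premium]\label{limit}
Let $p>1$. The following limits hold for $A_n$ and also for $\Aiid$.
\begin{itemize}
\item[(i)] Let $F$ have variance $\sigma^2\in(0,\infty)$. Let $dH=h\,dv+dH_0$, where $0\le h\in\cL^q$ and $H_0$ is a non-negative measure with compact support in $(0,1)$. If $H_0\ne0$, assume that $F$ is nonlattice. Then
\[
A_n-n\epsilon\longrightarrow\frac{\epsilon\,\kappa^2}{2(p-1)},\qquad\kappa=\int_0^1\Phi^{-1}(v)\,dH(v).
\]
\item[(ii)] Let $1-F$ be regularly varying with index $-\beta$, $1<\beta<2$, and let $H$ have a density $h\in\cL^q$. Let $\nu(dy)=\beta y^{-1-\beta}dy$ on $(0,\infty)$, and let $L$ be the stable variable with $\E e^{itL}=\exp\int(e^{ity}-1-ity)\,\nu(dy)$. Then
\[
A_n-n\epsilon\longrightarrow\epsilon\int_0^\infty B_q\Big(\E\,h\big(F_L(L+y)\big)-1\Big)\,\nu(dy)<\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\epsilon=1$. In Steps 1--3 we assume that $H$ has the density $h$.

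\emph{Step 1: reduction to a convex functional.} For $Z\in\cL^q$ put
\[
J_n(Z)=\sum_i\int_0^1B_q\big(k_i^Z-\E Z\big).
\]
This functional is convex and non-negative. Take $e_i=B_q'(k_i^Z-\E Z)\in\cL^p$. Conjugacy of $B_p$ and $B_q$, together with Lemma~\ref{fluct}, gives
\begin{equation}\label{Jbound}
J_n(Z)=\E(Z\bar T_\be)-\sum_i\int_0^1B_p(e_i)\le\sup_{b\ge0}\big\{C_p\|Z\|_q(b^{1/2}+b^{1/p})-b\big\}.
\end{equation}
So $J_n$ is bounded on bounded subsets of $\cL^q$, uniformly in $n$. By convexity it is also Lipschitz on such sets, uniformly in $n$. For $Z=h(R_S)$ we have
\[
n\|\bh^\bF\|_q=n\big(1+qJ_n(Z)/n\big)^{1/q}=n+J_n(Z)+O(1/n).
\]
Since $Q\to0$, Theorem~\ref{closed} reduces the problem to finding the limit of $J_n(h(R_S))$.

\emph{Step 2: smooth functions.} In case (i) let $a_n=\sigma\sqrt n$ and let $L$ be standard normal. In case (ii) choose $a_n$ with $n(1-F(a_n))\to1$. In both cases $W_n=(S-n\mu)/a_n$ converges in law to $L$ (Feller 1971~\cite[Chapter XVII]{feller}), and $L$ has a smooth, strictly positive density. Fix $g\in C_c^\infty(0,1)$ and put $\psi=g\circ F_L\in C_c^\infty(\mathbb R)$. We have $|R_S-F_L(W_n)|\le\sup|F_{W_n}-F_L|\to0$. By Step 1, $J_n(g(R_S))-J_n(\psi(W_n))\to0$.

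Let $\xi=F^{-1}(U_1)-\mu$, $\eta_n=\xi/a_n$ and $W_n'=W_n-\eta_n$, and put
\[
\lambda_n(y)=\E\big(\psi(W_n'+y)-\psi(W_n')\big),\qquad\lambda(y)=\E\big(\psi(L+y)-\psi(L)\big).
\]
Then $\lambda_n\to\lambda$ locally uniformly, $\lambda_n'(0)\to\lambda'(0)$, and
\[
|\lambda_n(y)|\le C\min(|y|,1),\qquad|\lambda_n(y)-\lambda_n'(0)y|\le C\min(y^2,|y|).
\]
By symmetry $J_n(\psi(W_n))=n\,\E B_q(\lambda_n(\eta_n)-c_n)$ with $c_n=\E\lambda_n(\eta_n)$. Since $\E\eta_n=0$, we have $|c_n|\le C\,\E\min(\eta_n^2,|\eta_n|)=O(1/n)$; in case (ii) this follows from Karamata's theorem. On bounded sets $|B_q'(x)|\le C|x|$, so dropping $c_n$ costs at most $Cn|c_n|(\E|\eta_n|+|c_n|)\to0$. Thus
\[
J_n(g(R_S))=n\,\E B_q\big(\lambda_n(\eta_n)\big)+o(1),\qquad B_q(\lambda_n(y))\le C\min(y^2,1).
\]

In case (i) we use $B_q(x)\sim(q-1)x^2/2$ as $x\to0$, and $\lambda'(0)=\E\psi'(L)=\E(L\psi(L))$. Dominated convergence gives
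\[
J_n(g(R_S))\to J(g):=\frac{q-1}2\Big(\int_0^1g\,\Phi^{-1}\Big)^2 .
\]
In case (ii), for each $\delta>0$ the measures $nP(\eta_n\in\cdot)$ converge weakly to $\nu$ on $\{|y|>\delta\}$. By Karamata's theorem $\limsup_nn\,\E(\eta_n^2\one_{\{|\eta_n|\le\delta\}})\le C\delta^{2-\beta}$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
J_n(g(R_S))\to J(g):=\int_0^\infty B_q\Big(\E\,g\big(F_L(L+y)\big)-\int_0^1g\Big)\,\nu(dy).
\]

\emph{Step 3: general densities.} The same formulas define $J$ on all of $\cL^q$, and we claim that $J$ is finite and continuous there. This is clear in case (i). In case (ii) the density $f_L$ is continuous, positive and unimodal, and $f_L(x)\sim\beta x^{-1-\beta}$ as $x\to+\infty$ (Zolotarev 1986~\cite[Chapter 2]{zolotarev}). Therefore $\sup_xf_L(x-y)/f_L(x)<\infty$ for each $y>0$, and $g\mapsto\E g(F_L(L+y))$ is a continuous linear functional on $\cL^q$. So $J$ is convex and, by Fatou's lemma, lower semicontinuous. By Step 2 and (\ref{Jbound}) it is bounded on the $\cL^q$-bounded subsets of the dense subspace $C_c^\infty(0,1)$. Hence it is bounded on all bounded sets, and the claim follows.

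The maps $g\mapsto J_n(g(R_S))$ are locally Lipschitz uniformly in $n$ and converge to $J$ on a dense set. Thus $J_n(h(R_S))\to J(h)$. This proves (ii) and, since $q-1=1/(p-1)$, also (i) for $H_0=0$.

\emph{Step 4: the part $H_0$.} Let $H_0\ne0$. Choose a bounded $g\ge0$ with compact support in $(0,1)$ such that $\int g=\int dH_0$ and $\int g\,\Phi^{-1}=\int\Phi^{-1}dH_0$. For instance, take a multiple of the density of $\Phi(\zeta)$, with $\zeta$ uniform on a suitable bounded interval. The density $\tilde h=h+g$ has the same $\kappa$ as $H$, and (i) is already proved for it. Denote its gain by $\tilde\Delta$.

The suprema of $\Delta$ and $\tilde\Delta$, with or without the restriction to equal components, may be taken over the admissible tuples with $\max(\Delta,\tilde\Delta)\ge n$. So it suffices to show that $\Delta-\tilde\Delta\to0$ along every sequence $\bd=\bd^{(n)}$ of such tuples. Let $m=m_n$ be the deficits and put $D_n=F_{S+\bar T_\bd}^{-1}-F_S^{-1}$.

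For those $n$ with $\tilde\Delta\ge n$, the deficit is bounded by (\ref{apriori}). For those with $\Delta\ge n$, (\ref{lip}) and (\ref{deficit}) give
\[
m\le C(m^{1/2}+m^{1/p})+\int|D_n|\,dH_0 .
\]
By Markov's inequality, applied to $|S-n\mu|$ and $|S-n\mu+\bar T_\bd|$, the integral is at most $C(\sqrt n+\E|\bar T_\bd|)$. With (\ref{deficit}) this yields $m=O(\sqrt n)$, and then $\E|\bar T_\bd|=o(\sqrt n)$. So $S$ and $S+\bar T_\bd$ satisfy the same central limit theorem, the integral is $o(\sqrt n)$, and $m=o(\sqrt n)$.

Lemma~\ref{quant} in the Appendix now gives numbers $\gamma_n$ with $D_n=\gamma_n\Phi^{-1}+o(1+m)$, uniformly on compact subsets of $(0,1)$. By the choice of $g$,
\[
\Delta-\tilde\Delta=\int D_n\,dH_0-\int D_n\,g=o(1+m).
\]
Applying (\ref{apriori}) to $\tilde h$, we get $m\le C(m^{1/2}+m^{1/p})+o(1+m)$. So $m$ is bounded, and $\Delta-\tilde\Delta\to0$.
\end{proof}

\begin{example}
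For the $\VaR_\alpha$ we have $\kappa=\Phi^{-1}(\alpha)$, and for the $\AVaR_\alpha$ we have $\kappa=\phi(\Phi^{-1}(\alpha))/(1-\alpha)$. Consider the $\AVaR_{0.99}$ and $p=2$. If independence is ignored, (\ref{EP}) charges $10\,n\epsilon$. Theorem~\ref{bounds} gives $A_n\le\epsilon\sqrt{n(n+99)}$ for every baseline. For identically distributed claims with finite positive variance, $A_n-n\epsilon$ converges to about $3.55\,\epsilon$.
\end{example}

\begin{remark}
The nonlattice condition cannot be dropped. Take the $\VaR_{1/2}$, for which $\kappa=0$, let $F$ be Bernoulli with parameter $1/2$, and let $n$ be odd. The baseline premium is $(n-1)/2$. For small $\delta>0$, the Bernoulli distribution with parameter $1/2+\delta$, shifted by $\epsilon-\delta^{1/p}$, lies in the ball. It gives a premium of at least $(n+1)/2+n(\epsilon-\delta^{1/p})$. Hence $\Aiid\ge n\epsilon+1$.
\end{remark}

\section{Conclusions}

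We have extended the worst case formula (\ref{EP}) from one loss to a sum of independent claims. For $p=1$ and concave distortions, independence does not lower the ambiguity premium. For $p>1$ and $h\in\cL^q$ the picture is different:
\begin{itemize}
\item the charge is $\epsilon$ per claim, plus a surcharge that stays bounded for the whole portfolio;
\item for a diversified portfolio, the surcharge is determined up to a small error by the marginal distortion densities of the baseline;
\item for identically distributed claims with finite positive variance, the limit of the surcharge does not depend on the claim distribution.
\end{itemize}
We have not determined the best bound in Theorem~\ref{bounds} for $p<2$ or for $\Aiid$. Outside the range of Theorem~\ref{unique}, we have shown (\ref{FP}) to be necessary but not sufficient.

\section*{Appendix}

{\bf Quantiles of perturbed sums.}
Let $F$ be nonlattice with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and let $P_n$ be the distribution function of $S-n\mu$. We use two classical results. The local limit theorem of Stone 1965~\cite{stone} states that for each $\ell>0$
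\begin{equation}\label{stone}
\sup_x\Big|\sigma\sqrt n\,\big(P_n(x+\ell)-P_n(x)\big)-\ell\,\phi\Big(\frac x{\sigma\sqrt n}\Big)\Big|\to0 .
\end{equation}
The second is the smoothing inequality \cite[Chapter V, Theorem 1]{petrov}. Let $P$ be a distribution function, let $K$ be of bounded variation with $K(-\infty)=0$ and $K(+\infty)=1$, and let $\hat P,\hat K$ be their Fourier--Stieltjes transforms. With an absolute constant $C$, for all $\tau>0$,
\begin{equation}\label{esseen}
\sup|P-K|\le C\int_{-\tau}^\tau\frac{|\hat P(t)-\hat K(t)|}{|t|}\,dt+C\sup_{x,\ |y|\le C/\tau}|K(x+y)-K(x)| .
\end{equation}
The next proof follows the usual derivation of the Edgeworth expansion for nonlattice laws. It compares the perturbed sum with $S$ instead of a normal variable, so that no third moment is needed.

\begin{lemma}\label{quant}
Let $F$ be as above, $p>1$ and $\epsilon=1$. For each $n$ let $\bd$ be admissible with deficit $m=m_n=o(\sqrt n)$. Then there are numbers $\gamma_n$ such that, uniformly for $v$ in compact subsets of $(0,1)$,
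\[
F_{S+\bar T_\bd}^{-1}(v)-F_S^{-1}(v)=\gamma_n\Phi^{-1}(v)+o(1+m).
\]
\end{lemma}

\begin{proof}
Let $\xi_j=F^{-1}(U_j)-\mu$ and $e_j=d_j(U_j)-1$. Let $e_j'$ and $e_j''$ be the centred versions of $e_j\one_{\{|e_j|\le1\}}$ and $e_j\one_{\{|e_j|>1\}}$, and put $\bar e_j=e_j'+e_j''$, so that $\bar T_\bd=\sum_j\bar e_j$. Fix $1<r<\min(p,2)$, with conjugate exponent $r'>2$. By (\ref{deficit}) and H\"older's inequality,
\begin{equation}\label{parts}
\sum_j\big(\E e_j'^2+\E|e_j''|^r\big)\le Cm,\qquad\sum_j\|e_j'\|_2\le C\sqrt{nm},\qquad\sum_j\|e_j''\|_r\le Cn^{1/r'}m^{1/r}.
\end{equation}
Put $\gamma_n=(\sigma\sqrt n)^{-1}\sum_j\E(\xi_je_j')$, so that $|\gamma_n|\le C\sqrt m$. Let $\tilde P_n$ be the distribution function of $S-n\mu+\bar T_\bd$, and let
\[
K_n(x)=P_n(x)-\frac{\gamma_n}{\sigma\sqrt n}\,z\phi(z),\qquad z=\frac x{\sigma\sqrt n}.
\]
We first prove
\begin{equation}\label{edge}
\sup|\tilde P_n-K_n|=o\big((1+m)/\sqrt n\big).
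\end{equation}

Let $f$ and $f_j$ be the characteristic functions of $\xi_j$ and $\xi_j+\bar e_j$, and let $\Pi_j=f^{j-1}\prod_{l>j}f_l$. We have $\hat K_n(t)=f(t)^n-\gamma_n\sigma\sqrt n\,t^2e^{-n\sigma^2t^2/2}$. Telescoping gives
\begin{equation}\label{tele}
\prod_jf_j-\hat K_n=\sum_j\big(f_j-f+t^2\E(\xi_je_j')\big)\Pi_j-t^2\sum_j\E(\xi_je_j')\big(\Pi_j-e^{-n\sigma^2t^2/2}\big).
\end{equation}
Fix $\tau>0$, let $|t|\le\tau$ and write $t=s/\sqrt n$.

\emph{Step 1: the products.} The function $\Pi_j$ is the characteristic function of $\sum_{l\ne j}\xi_l+\sum_{l>j}\bar e_l$. By Jensen's inequality and (\ref{deficit}), $\E|\sum_{l>j}\bar e_l|\le\E|\bar T_\bd|=o(\sqrt n)$. Hence $\max_j|\Pi_j(s/\sqrt n)-e^{-\sigma^2s^2/2}|\to0$ for each $s$.

By (\ref{parts}), $\sum_j\E|\bar e_j|=o(n)$. So there are $\delta_n\to0$ such that $\E|\bar e_j|\le\delta_n$ for at least $n/2$ indices $j$. Consider such an index, and let $Y_j$ be the difference of two independent copies of $\xi_j+\bar e_j$. For $|t|\le t_0$,
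\[
1-|f_j(t)|^2=\E(1-\cos tY_j)\ge\tfrac13t^2\,\E\big(Y_j^2\one_{\{|Y_j|<1/t_0\}}\big).
\]
Uniformly over these indices, $Y_j$ converges in law to $\xi_1-\xi_2$. If $t_0$ is small enough, the last expectation is therefore bounded away from zero for large $n$. For $t_0\le|t|\le\tau$, the quantity $|f_j(t)|\le|f(t)|+\tau\delta_n$ is bounded away from one for large $n$, because $F$ is nonlattice. Thus $|f_j(t)|\le e^{-ct^2}$ on $[-\tau,\tau]$ for these indices, and the same holds for $f$. For large $n$ it follows that
\[
\max_j|\Pi_j(s/\sqrt n)|\le e^{-c_\tau s^2},\qquad|s|\le\tau\sqrt n .
\]

\emph{Step 2: the differences.} Since $e_j'$ and $e_j''$ are centred,
\begin{align*}
f_j-f+t^2\E(\xi_je_j')={}&\E\big(e^{it\xi_j}(e^{it\bar e_j}-1-it\bar e_j)\big)\\
&+it\,\E\big((e^{it\xi_j}-1)e_j''\big)+it\,\E\big((e^{it\xi_j}-1-it\xi_j)e_j'\big).
\end{align*}
We use $|e^{i(x+y)}-1-i(x+y)|\le C(x^2+|y|^r)$ for the first term and H\"older's inequality for the others. By (\ref{parts}), the sum over $j$ of the absolute values is at most
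\[
C(1+m)|t|\Big\{|t|+|t|^{r-1}+\big(n\,\E|e^{it\xi_1}-1|^{r'}\big)^{1/r'}+\big(n\,\E|e^{it\xi_1}-1-it\xi_1|^2\big)^{1/2}\Big\}.
\]
At $t=s/\sqrt n$, both $n|e^{it\xi_1}-1|^{r'}$ and $n|e^{it\xi_1}-1-it\xi_1|^2$ are at most $Cs^2\xi_1^2$ and tend to zero pointwise. So the expression in braces tends to zero for each $s$, and it is at most $C_\tau(1+|s|)$. For the second sum in (\ref{tele}) we note that $t^2\sum_j|\E(\xi_je_j')|\le C|t||s|\sqrt m$.

\emph{Step 3: smoothing.} By Steps 1 and 2, the absolute value of (\ref{tele}), divided by $(1+m)|t|$, tends to zero for each $s\neq0$ and is at most $C_\tau(1+|s|)e^{-c_\tau s^2}$. Apply (\ref{esseen}) to $\tilde P_n$ and $K_n$. By dominated convergence in the variable $s$, the integral is $o((1+m)/\sqrt n)$. By (\ref{stone}), the second term is at most
\[
\frac{C}{\tau\sqrt n}+o(n^{-1/2})+C_\tau\frac{|\gamma_n|}n,
\]
with $C$ independent of $\tau$. Letting $n\to\infty$ and then $\tau\to\infty$ proves (\ref{edge}).

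\emph{Step 4: inversion.} All estimates below are uniform for $v$ in a compact subset of $(0,1)$. Let $z_v=\Phi^{-1}(v)$ and $x_v=P_n^{-1}(v)=\sigma\sqrt n\,(z_v+o(1))$. By (\ref{stone}) the atoms of $P_n$ are $o(n^{-1/2})$, so $P_n(x_v)=v+o(n^{-1/2})$. Let $y=o(\sqrt n)$. Approximate the interval between $x_v$ and $x_v+y$ from inside and outside by unions of intervals of length $\ell$, apply (\ref{stone}), and let $n\to\infty$ and then $\ell\to0$. This gives
\[
\sigma\sqrt n\,\big(P_n(x_v+y)-v\big)=y\,\phi(z_v)+o(1+|y|).
\]
Fix $\eta>0$ and take $y_\pm=\gamma_nz_v\pm\eta(1+m)$. These are $O(1+m)=o(\sqrt n)$, so by (\ref{edge})
\[
\sigma\sqrt n\,\big(\tilde P_n(x_v+y_\pm)-v\big)=(1+m)\big(\pm\eta\,\phi(z_v)+o(1)\big).
\]
Hence $y_-\le\tilde P_n^{-1}(v)-x_v\le y_+$ for large $n$. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

\end{document}
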